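# A Subspace-Oblivious Fast Gaussian Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic Fast Gaussian Transform (FGT) of Huang, Song, Weinstein, Yin, Zhang and Zhang evaluates $G(t)=\sum_i q_i e^{-\|t-s_i\|^2/\delta}$ in $\log^{O(w)}(\|q\|_1/\varepsilon)$ time when the sources $s_i\in\mathbb R^d$ lie in a $w$-dimensional subspace. Its coefficients are written in a basis of that subspace. We ask whether the coefficients can instead be defined before any data is seen.

They can, and the data need not even be flat. For every $R$ we give a data-independent linear sketch of $dR^2\cdot\mathrm{polylog}$ numbers that determines $G$ to high precision whenever the kernel matrix of the *surviving* sources has numerical rank at most $R$. Earlier states of the stream are unrestricted, no source is stored, and the size is polylogarithmic in both accuracy and bandwidth. With polynomially more numbers, one fixed sketch works for all inputs. The main tools are a chain of random Fourier features, analyzed by hypercontractivity, and a decoder that evolves a Gaussian inside the span of these features.

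## 1 Introduction

The Fast Gaussian Transform [GS91] is the standard high-precision method for evaluating
$$G(t)=\sum_{i=1}^N q_i\, e^{-\|t-s_i\|^2/\delta},$$
where the $s_i\in\mathbb R^d$ are *sources* with *charges* $q_i$. It replaces the sources by a table of expansion coefficients. Every coefficient is a sum with one term per source. Hence tables can be merged by addition, a source can be deleted by subtraction, and the sources themselves can be forgotten.

The table has size exponential in $d$. Huang et al. [HSW+22] reduce the exponent to $w$ for sources in a $w$-dimensional subspace, by expanding in coordinates on that subspace. The term contributed by one source then depends on where the others are. This matters once the subspace moves. Their formal result for that case covers insertions only, the dimension never decreases, and every increase rewrites the whole table. If a stream passes through a state of high rank and later returns to low rank, the savings are lost.

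> *Does the low-rank FGT need to know the subspace? Is there one small table of sums, defined in advance, that determines the Gaussian transform of every low-rank source set?*

At first this looks impossible. A single point has rank one, so an expansion that works for all low-rank sets works, by linearity, for all sets. But this argument also assumes that the table is *read* linearly. We keep the updates linear and make the queries nonlinear.

### 1.1 Main Result

For a list $S$ of charged sources, define
$$(\mathsf K_S)_{ij}=\sqrt{|q_iq_j|}\;e^{-\|s_i-s_j\|^2/\delta},\qquad \mathrm{tail}_R(S)=\sum_{j>R}\lambda_j(\mathsf K_S),$$
with eigenvalues in decreasing order. The trace of $\mathsf K_S$ is $\|q\|_1$.

**Theorem 1.1** (Oblivious FGT, informal version of Theorem B.1). *Let sources and targets lie in a ball of radius $\Delta\sqrt\delta$, and let $L=\log(2dR\Delta/\varepsilon)$. There is a random map $\Phi$ with $dR^2L^{O(1)}$ coordinates, independent of the data, such that $\sum_i\Phi(s_i,q_i)$ yields estimates satisfying*
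$$|\widetilde G(t)-G(t)|\le\varepsilon\|q\|_1+d^2L^{O(1)}\,\mathrm{tail}_R(S)\qquad\text{for all }t,$$
*with probability $0.9$. With $\mathrm{poly}(d,R,L)$ coordinates, one fixed $\Phi$ works for all $S$. Updates and queries take $\mathrm{poly}(d,R,L)$ time.*

The same sketch therefore serves subspaces, unions of subspaces, algebraic varieties, and any of these with a few arbitrary outliers (Lemma F.1). It is not told which case holds. For distinct sources and $\delta\to0$, the tail becomes the $\ell_1$-mass of $q$ outside its $R$ largest entries. So the guarantee has the form of the Count-Min guarantee [CM05], with sparsity replaced by numerical rank.

At small bandwidth the kernel matrix has low rank only locally. Keeping one sketch per hash bucket handles this case.

**Theorem 1.2** (Informal version of Theorems F.3 and F.4). *For every bandwidth there is a data-independent table of sums with worst-case update and query time $d\cdot\log^{O(w)}(dN/\varepsilon)$. With high probability, a query has error at most $\varepsilon\|q\|_1$ if, at that moment, the sources near the target lie in some $w$-dimensional affine subspace. There is also a deterministic table, with time $d^{O(1)}(w\log(d\Delta/\varepsilon))^{O(w)}$, that is correct whenever the current sources span at most $w$ dimensions.*

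Two features of Theorem 1.1 are necessary (Proposition G.1). A fixed sketch with a linear decoder needs $\Omega(\min\{2^d,\varepsilon^{-2}\})$ coordinates already for $R=1$. With any decoder it needs $\Omega(dR)$ bits.

**Remark on Storing the Sources.** A data structure that keeps all $N$ sources can respond to a change of geometry by recomputing data-dependent summaries, for instance along a search tree. That option is unavailable here. In Theorem 1.1 the number of stored coordinates does not depend on $N$, and a source is seen only when it arrives or leaves.

**Notations.** We write $\|\cdot\|$ for Euclidean and Hilbert norms, $\mathrm i=\sqrt{-1}$, and $\Gamma^+$ for a pseudoinverse. The letter $C$ denotes large absolute constants. From now on we rescale so that $\delta=1$.

### 1.2 Related Work

**Data-Independent Summaries.** Random Fourier features [RR07] need about $\varepsilon^{-2}$ coordinates, and now admit query time $\widetilde O(d+\varepsilon^{-2})$ [MSW26]. Expansion methods are polylogarithmic in $1/\varepsilon$ only in fixed dimension, as is the streaming feature map of [Zha26]. The sketches of [PT20, AKK+20] preserve kernel distances or subspaces in high dimension, at a cost polynomial in the radius and in the inverse relative error. We know of no earlier data-independent summary of $G$ whose size and decoding time are polynomial in $d$, $R$ and $\log(1/\varepsilon)$.

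**Structured Data.** Nyström approximation adapts to manifolds by selecting input points [ABRN19]. The high-precision features of [AP21] require a description of the variety containing the data.

**Origins of the Techniques.** Nonlinear decoding of linear sketches is familiar from streaming low-rank approximation [CW09] and compressive learning [GBKT21]. Closest in spirit is streaming tensor-train approximation [KVV23], whose analysis uses dense Gaussian test matrices of size exponential in the tensor order. Our features resemble the recursive sketches of [AKK+20, RR20] and multiplicative filter networks [FSWK21]. Our decoder is a Galerkin approximation of a matrix exponential [Saa92]. Its second-order accuracy comes from a duality argument of the kind used for Gauss quadrature and finite elements [GM10, Tho06].

## 2 Technical Overview

Section 2.1 explains how to answer a query given good features. Section 2.2 constructs the features, and Section 2.3 treats small bandwidths. We assume positive charges, since the two signs are sketched separately.

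### 2.1 Answering Queries Without the Sources

View functions on the sources as vectors in $L^2(q)$, and let $u(\tau)=e^{-\tau\|\cdot-t\|^2}$. Then $G(t)=\|u(1/2)\|^2$. Suppose some fixed features span a space $V$ that nearly contains every $u(\tau)$. Their Gram matrix is a sum over the sources, so we can maintain it. We still need the coordinates of $u(1/2)$ in $V$, and the sources are gone by the time $t$ is known.

We obtain these coordinates from the equation
$$u'=-\|\cdot-t\|^2u,\qquad u(0)=1.$$
The multiplier $\|s-t\|^2$ is a linear combination of the $d+2$ fixed functions $1,s_1,\dots,s_d,\|s\|^2$. Its compression to $V$ can thus be assembled from $d+2$ weighted Gram matrices. The compression is positive semidefinite, so errors do not grow exponentially when we solve the equation inside $V$.

### 2.2 Features That Span the Gaussians

To nearly contain the Gaussians, $V$ only has to come from a *constant-distortion* embedding of the kernel's feature space. This is why no factor $\mathrm{poly}(1/\varepsilon)$ appears. Plain Fourier features are not such an embedding, because a direction of small norm may be carried by rare frequencies.

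We build each frequency as a sum of many small increments and mix the coordinates after every increment. Each step reveals about a $1/L$ fraction of the remaining variance. Hypercontractivity then shows that each step is an average of terms with bounded relative variance. The remaining variance decays geometrically, so the radius enters only through its logarithm.

### 2.3 Small Bandwidths

The multiplier $\|s-t\|^2$ can be as large as $4\Delta^2$, which would enter the error. At time $\tau$, however, only sources within distance about $\sqrt{L/\tau}$ matter. On each dyadic time interval we replace the multiplier by a bounded trigonometric polynomial that nearly agrees with it in that range.

## 3 Conclusion and Future Directions

The Gaussian transform of low-rank data can be maintained to high precision by a table of sums that knows nothing about the data. We have not optimized the logarithmic factors, which are large. Two questions remain. Can the size $dR^2$ be lowered to $dR$ while keeping polynomial-time queries? And is there an explicit deterministic sketch? Ours is obtained by fixing a random draw.

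# Appendix

**Roadmap.** Section A collects standard facts. Section B states the main theorem, Section C gives the algorithms, and Section D proves the theorem from the estimates in Section E. Section F treats subspaces, and Section G proves the lower bounds.

## A Preliminaries

**Fact A.1** (Hypercontractivity, [Nel73]). *Let $x,y$ be independent with the same centered Gaussian law $\gamma$. For $\theta\in[0,1]$, $n\ge1$ and bounded $h$,*
$$\big\|\mathbb E_y\,h(\sqrt\theta\,x+\sqrt{1-\theta}\,y)\big\|_{L^n(\gamma)}\le\|h\|_{L^{1+(n-1)\theta}(\gamma)}.$$

**Fact A.2** (Column selection, [GS12]). *A real matrix with more than $2R$ columns has $2R$ columns such that projecting onto their span has squared Frobenius error at most $\frac{2R+1}{R+1}\le2$ times that of the best rank-$R$ approximation.*

**Fact A.3.** *Let $\bar Y$ be the average of $m$ independent copies of $Y\ge0$. For $x>0$ and $b\ge2$,*
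$$\Pr[\bar Y\le\mathbb EY-x]\le e^{-mx^2/(2\mathbb EY^2)},\qquad\|\bar Y-\mathbb EY\|_{L^b}\le2\sqrt{b/m}\,\|Y\|_{L^b}.$$

The first bound is the Chernoff bound obtained from $e^{-y}\le1-y+y^2/2$. The second follows from symmetrization and Khintchine's inequality.

**Fact A.4.** *Suppose a Hilbert-space-valued polynomial of degree less than $J$ has norm at most $1$ at the $J$ Chebyshev nodes of an interval of length $\ell$. Then on that interval it has norm at most $J$, and its derivative has norm at most $2J^3/\ell$.*

This combines the bound $1+\frac2\pi\ln J\le J$ on the Lebesgue constant with Markov's inequality for polynomials.

Let $\mathsf K_{S,\tau}$ be defined like $\mathsf K_S$, with the kernel $e^{-\tau\|s-s'\|^2}$.

**Lemma A.5** (Properties of the tail).
1. *Passing to a sublist does not increase $\mathrm{tail}_R$.*
2. *For $\tau\in(0,1]$, $\sum_{j>R}\lambda_j(\mathsf K_{S,\tau})\le\mathrm{tail}_R(S)$.*
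3. *Moving every source by at most $\eta$ changes $G(t)$ by at most $\eta\|q\|_1$ and $\mathrm{tail}_R$ by at most $3\eta\|q\|_1$.*

*Proof.* Part 1 is Cauchy interlacing.

Part 2 is a case of [BS85]. We have $\mathsf K_S=\mathbb E[U\mathsf K_{S,\tau}U^*]$, where $U=\mathrm{diag}(e^{\mathrm i\omega\cdot s_i})$ and $\omega\sim N(0,2(1-\tau)I)$. The traces agree, and the sum of the top $R$ eigenvalues is convex and unitarily invariant.

For Part 3, the Gaussian is $1$-Lipschitz, and its unit-norm feature map $\varphi$ is $\sqrt2$-Lipschitz. The tail is the minimum of $\sum_i|q_i|\,\mathrm{dist}(\varphi(s_i),E)^2$ over $R$-dimensional subspaces $E$. Each squared distance changes by at most $2\sqrt2\eta$. ∎

## B Our Result

A *linear sketch* of $S$ is a vector $\sum_i\Phi(s_i,q_i)$, where $\Phi$ does not depend on $S$. $\mathrm{Insert}(s,q)$ adds $\Phi(s,q)$. $\mathrm{Delete}(s,q)$ subtracts it, and is called only on a pair that is present. Times are measured on a real RAM with floor and the elementary functions. Remark D.1 treats the number of stored bits.

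**Theorem B.1** (Oblivious FGT). *Let $d,R\in\mathbb N$, $\Delta\ge1$ and $\varepsilon\in(0,1/2)$. Put $L=\ln(2dR\Delta/\varepsilon)$ and $\mu=\min\{d,\Delta^2\}$. Consider the guarantee*
$$|\widetilde G(t)-G(t)|\le\varepsilon\|q\|_1+C\mu^2L^{12}\,\mathrm{tail}_R(S).\tag{1}$$

**(a)** *There is a random linear sketch with size and update time $dR^2L^{O(1)}$, and query time $(dR^2+R^3)L^{O(1)}$. For every ball of radius $\Delta$ and every $S$ in that ball, with probability at least $0.9$, (1) holds for all $t$ in the ball. The center of the ball need not be known.*

**(b)** *There is a fixed linear sketch with size, update time and query time $\mathrm{poly}(d,R,L)$, such that (1) holds for all $S$ and $t$ in the ball of radius $\Delta$ about the origin. A random draw produces such a sketch with probability at least $1-2^{-dR}$.*

*Both size bounds include the description of $\Phi$.*

## C Algorithms

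**Parameters.** For a large constant $C_0$, let
$$J=\lceil C_0L\rceil,\qquad\eta=2^{-J},\qquad\zeta=\eta^2/R.$$
For $1\le a\le2J$, let $\ell_a=2^{-a}$ and $I_a=[\ell_a,2\ell_a]$. Let $\mathcal T$ consist of the $J$ Chebyshev nodes of each $I_a$, so that $|\mathcal T|=2J^2$. Given $b\ge2$, set
$$\theta=\frac1{b\ln(3/\zeta)},\qquad p=\big\lceil\theta^{-1}\ln(4\Delta^2/\zeta)\big\rceil.$$
Let $C_1$ be a large integer constant.

- For (a), take $b=2$ and $m=C_1p^2RJ$.
- For (b), take $b=C_1dRJ$ and $m=C_1p^2b^3$. Also round every source toward zero to the grid $(\eta/\sqrt d)\mathbb Z^d$.

**Definition C.1** (Fourier chain). Fix $\tau\in(0,1]$. For $j\le p$ and $l\le m$, independently draw a standard complex Gaussian vector $g_{j,l}\in\mathbb C^m$ and a frequency $\xi_{j,l}\sim N(0,2\tau\theta(1-\theta)^{j-1}I_d)$. Define $f_j:\mathbb R^d\to\mathbb C^m$ by $f_0(s)=(1,0,\dots,0)$ and
$$f_j(s)_l=m^{-1/2}\,e^{\mathrm i\xi_{j,l}\cdot s}\;g_{j,l}^\top f_{j-1}(s).$$
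The output of the chain is $f^\tau=f_p$.

Let $f(s)$ be the column vector consisting of the constant $1$ followed by $f^\tau(s)$ for all $\tau\in\mathcal T$.

**Definition C.2** (Folded distance). Let $\alpha$ be the Taylor polynomial of $\arcsin$ of degree $2J+1$, and let $z_a=\sqrt{8J/\ell_a}$. Define
$$\psi_a(x)=z_a^2\,\alpha(\sin(x/z_a))^2=\sum_{|n|\le4J+2}\psi_{a,n}e^{\mathrm inx/z_a},\qquad D_{a,t}(s)=\sum_{k=1}^d\psi_a(s_k-t_k).$$

The following procedures handle positive charges. We run a second copy on the negative charges, using their absolute values, and subtract the two answers.

> **Algorithm 1** (ObliviousFGT)
>
> **Members.** Matrices $\Gamma$ and $M_{a,k,n}$, for $2\le a\le2J$, $k\le d$ and $|n|\le4J+2$.
>
> **Init.** Draw the chains and set all matrices to zero.
>
> **Insert/Delete$(s,q)$.**
> 1. Compute $W=q\,\overline{f(s)}f(s)^\top$. For a deletion, negate $W$.
> 2. Add $W$ to $\Gamma$, and add $e^{\mathrm ins_k/z_a}W$ to every $M_{a,k,n}$.
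>
> **KDE-Query$(t)$.**
> 1. Set $c=(1,0,\dots,0)^\top$.
> 2. For $a=2J,2J-1,\dots,2$, compute
> $$M=\sum_{k,n}\psi_{a,n}e^{-\mathrm int_k/z_a}M_{a,k,n},\qquad c\leftarrow\exp(-\ell_a\Gamma^+M)\,c.$$
> 3. Return $c^*\Gamma c$.

The query evaluates $\exp(-A)$ as $(I-4^{-J}A)^{4^J}$, using $2J$ squarings.

## D Analysis

*Proof of Theorem B.1.*

**Correctness of Update.** Every stored matrix is a sum over the current sources. So it suffices to analyze a fixed list $S$.

**Running time.** In case (a), $p=O(L^2)$ and $m=O(RL^5)$, so $f$ has $O(RL^7)$ coordinates. There are $O(dL^2)$ matrices. Storing or evaluating the chains costs $O(J^2p(m^2+md))$. A query reads the table and performs $O(J^2)$ matrix products and one pseudoinversion. In case (b), all these quantities are polynomial in $d,R,L$.

**Correctness of KDE-Query.** By Lemma A.5(1) and scaling, we may assume that all $q_i>0$ and $\|q\|_1=1$. In case (b), Lemma A.5(3) lets us assume that the sources are grid points, at the price of $O(\eta)$ in both $G$ and the tail. Write $T=\mathrm{tail}_R(S)$.

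Let $V\subseteq L^2(q)$ be the span of the coordinates of $f$, and let $P$ be the orthogonal projection onto $V$. A vector $c$ represents the function $f^\top c$, whose squared norm is $c^*\Gamma c$. In round $a$,
$$M=\sum_iq_iD_{a,t}(s_i)\overline{f(s_i)}f(s_i)^\top.$$
By the normal equations, $\Gamma^+Mc$ represents $P(D_{a,t}\cdot f^\top c)$. With exact exponentials, the query therefore returns $\|v(1/2)\|^2$, where
$$v(\ell_{2J})=1,\qquad v'(\tau)=-PD_{a,t}\,v(\tau)\quad\text{for }\tau\in I_a,\ 2\le a\le2J.\tag{2}$$

By Lemma E.4, $\ell_aPD_{a,t}$ is self-adjoint on $V$ with spectrum in $[0,4^J]$. On that interval, $|e^{-y}-(1-4^{-J}y)^{4^J}|\le4^{-J}$. Both functions take values in $[0,1]$, so repeated squaring changes the output by at most $4J\eta^2$.

Define
$$\rho=\sup_t\max_{\tau\in\mathcal T}\mathrm{dist}\big(e^{-\tau\|\cdot-t\|^2},V\big).$$
Lemma E.5 bounds the error by $O(J^{10}\mu^2(\rho^2+\eta))$. We show below that $\rho^2=O(J^2(T+\eta))$. This gives (1), because $O(J^{12}\mu^2\eta)\le\varepsilon$ when $C_0$ is large.

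For each $\tau\in\mathcal T$, take the set $X$ and the residuals $r_i$ of Lemma E.2. They do not depend on the chains. By Lemma E.3, it suffices that (3) holds on $X$ and that
$$\sum_iq_i\|Zr_i\|^2=O(J^2(T+\eta)).$$

*Case (a).* By Lemma E.1(2) and the choice of $m$, (3) fails on $X$ with probability at most $1/(80J^2)$. By Lemmas E.1(1) and E.2,
$$\mathbb E\sum_iq_i\|Zr_i\|^2\le2(T+\eta)+9\eta.$$
Markov's inequality gives the required bound except with probability $1/(80J^2)$. A union bound over the two events, the $2J^2$ nodes and the two signs gives failure probability at most $0.1$.

*Case (b).* The ball contains $e^{O(dJ)}$ grid points, and hence $e^{O(dRJ)}$ sets of at most $2R+1$ grid points. Apply Lemma E.1(3) to every such set and every $\tau\in\mathcal T$. For large $C_1$, the total failure probability is at most $6J^2p\,e^{O(dRJ)-b}\le2^{-dR}$. Fix a successful draw. For every $S$, inequality (3) holds on $X$, and (4) applies to every $r_i$. Thus
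$$\sum_iq_i\|Zr_i\|^2\le\sum_iq_i\big(8\|r_i\|_\tau^2+72\zeta\|r_i\|_1^2\big)=O(T+\eta).\qquad∎$$

**Remark D.1** (Stored bits). For integer charges, each number in sketch (b) needs only $O(L+\log\|q\|_1)$ bits.

To see this, round $f(s)$ and $e^{\mathrm ins_k/z_a}$ to $O(J)$ bits by a fixed rule that commutes with conjugation, and accumulate the sums exactly. Here $\|f^\tau(s)\|^2\le2$ on the grid, by Lemma E.1(3). The first rounding changes $\|Zc\|$ by at most $\sqrt\zeta\|c\|_1$, which affects only the constants in (3) and (4). The second changes $D_{a,t}$ by at most $\eta$, and adding $\eta\Gamma$ to $M$ restores nonnegativity. Lemma E.4 then holds up to constants, so the proof is unchanged.

## E Error Estimation

### E.1 The Fourier Chain

Fix $\tau\in(0,1]$. For a finitely supported complex measure $c$, define
$$\|c\|_\tau^2=\sum_{s,s'}\overline{c_s}c_{s'}e^{-\tau\|s-s'\|^2},\qquad Zc=\sum_sc_sf^\tau(s).$$

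**Lemma E.1** (Embedding). *Let $X$ be a set of $k$ points in a ball of radius $\Delta$, and let $c$ range over measures on $X$.*

1. *For each $c$, $\mathbb E\|Zc\|^2\le\|c\|_\tau^2+\zeta\|c\|_1^2$.*
2. *Except with probability $2p(9/\zeta)^ke^{-m/(Cp^2)}$, all $c$ satisfy*
$$\|c\|_\tau\le2\|Zc\|+6\sqrt\zeta\,\|c\|_1.\tag{3}$$
3. *Suppose $m\ge Cp^2b^3$. Except with probability $3p(9/\zeta)^ke^{-b}$, we have $\|f^\tau\|^2\le2$ on $X$, and all $c$ satisfy both (3) and*
$$\|Zc\|\le2\|c\|_\tau+6\sqrt\zeta\,\|c\|_1.\tag{4}$$

*Proof.* The choice of $p$ gives $(1-\theta)^p\le\zeta/(4\Delta^2)$. Taking expectations layer by layer,
$$\mathbb E\,f_p(s)^*f_p(s')=e^{-\tau(1-(1-\theta)^p)\|s-s'\|^2}.$$
This is within $\zeta$ of $e^{-\tau\|s-s'\|^2}$, which proves Part 1.

*Single points.* Let $\mathcal N_j$ be the event that $\|f_{j'}(s)\|^2\le2$ for all $j'\le j$ and $s\in X$. Given the earlier layers, $\|f_j(s)\|^2/\|f_{j-1}(s)\|^2$ is an average of $m$ independent unit exponentials. It exceeds $1+\frac1{2p}$ with probability at most $e^{-m/(Cp^2)}$. So $\mathcal N_p$ fails with probability at most $kp\,e^{-m/(Cp^2)}$.

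*One layer.* Fix $c$ with $\|c\|_1=1$. Let $\gamma_j=N(0,2\tau(1-\theta)^jI_d)$, and set
$$F_j(\omega)=\sum_sc_se^{\mathrm i\omega\cdot s}f_j(s),\qquad h_j=\|F_j\|^2+\zeta,\qquad E_j=\int h_j\,d\gamma_j.$$
Then $E_0=\|c\|_\tau^2+\zeta$. Condition on the first $j-1$ layers, and assume $\mathcal N_{j-1}$. By Definition C.1, $E_j$ is an average of $m$ independent copies of
$$Y=\zeta+\int|g^\top F_{j-1}(\omega+\xi)|^2\,d\gamma_j(\omega).$$
Since $\omega+\xi$ has law $\gamma_{j-1}$, we have $\mathbb EY=E_{j-1}$.

Let $2\le n\le b$. A unit exponential has $L^n$ norm at most $n$. For fixed $\xi$, Minkowski's inequality therefore gives
$$\|Y\|_{L^n(g)}\le n\int h_{j-1}(\omega+\xi)\,d\gamma_j(\omega).$$
The increment $\xi$ carries a fraction $\theta$ of the variance of $\gamma_{j-1}$, so Fact A.1 applies to this integral. Moreover $\zeta\le h_{j-1}\le3$ on $\mathcal N_{j-1}$. Hence
$$\|Y\|_{L^n}\le n\|h_{j-1}\|_{L^{1+(n-1)\theta}(\gamma_{j-1})}\le nE_{j-1}(3/\zeta)^{(n-1)\theta}\le en\,E_{j-1}.$$

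With $n=2$, Fact A.3 gives
$$\Pr\big[E_j<(1-\tfrac1{2p})E_{j-1}\big]\le e^{-m/(32e^2p^2)}.$$
With $n=b$ and $m\ge Cp^2b^3$, it gives
$$\Pr\big[E_j>(1+\tfrac1{2p})E_{j-1}\big]\le\big(4ep\,b^{3/2}/\sqrt m\big)^b\le e^{-b}.$$
If no event of the first kind occurs, then $E_p\ge E_0/2$. If none of the second kind occurs, then $E_p\le2E_0$.

*The last layer.* Let $x_0$ be the center of the ball. On $\mathcal N_p$,
$$\|e^{-\mathrm i\omega\cdot x_0}F_p(\omega)-Zc\|\le\sqrt2\sum_s|c_s|\,|\omega\cdot(s-x_0)|.$$
The right side has $L^2(\gamma_p)$ norm at most $2\Delta(1-\theta)^{p/2}\le\sqrt\zeta$. So $\sqrt{E_p-\zeta}$ is within $\sqrt\zeta$ of $\|Zc\|$. The two bounds on $E_p$ now give, respectively,
$$\|c\|_\tau\le\sqrt2\|Zc\|+(1+\sqrt2)\sqrt\zeta,\qquad\|Zc\|\le\sqrt2\|c\|_\tau+2\sqrt\zeta.$$

*All measures.* Take a union bound over a $\sqrt\zeta$-net of the $\ell_1$ unit sphere of $\mathbb C^k$, of size at most $(9/\zeta)^k$. On $\mathcal N_p$ we have $\|c\|_\tau\le\|c\|_1$ and $\|Zc\|\le\sqrt2\|c\|_1$ for all $c$. Passing from the net to the sphere thus adds at most $3\sqrt\zeta$ to either inequality. ∎

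### E.2 The Features Span the Gaussians

In the rest of this section, $q$ is a positive probability vector and $T=\mathrm{tail}_R(S)$. We write $\mathbf 1_s$ for the unit mass at $s$.

**Lemma E.2** (Skeleton). *There is a set $X$ of at most $2R$ sources, and there are measures $\pi_i$ on $X$, such that the residuals $r_i=\mathbf 1_{s_i}-\pi_i$ satisfy*
$$\sum_iq_i\|r_i\|_\tau^2\le2(T+\eta),\qquad\|\pi_i\|_1^2\le4R/\eta,\qquad\|r_i\|_1^2\le9R/\eta.$$

*Proof.* If $N\le2R$, take $\pi_i=\mathbf 1_{s_i}$. Otherwise let $\varphi_\tau$ be a real feature map of the kernel, and put $y_i=(\varphi_\tau(s_i),\sqrt\eta\,e_i)$. The vectors $\sqrt{q_i}\,y_i$ have Gram matrix $\mathsf K_{S,\tau}+\eta\,\mathrm{diag}(q)$. By Lemma A.5(2), its eigenvalues beyond the $R$-th sum to at most $T+\eta$.

Select $2R$ indices by Fact A.2. Let $\pi_i$ be given by the coefficients of the projection of $y_i$ onto the selected $y_j$. Discarding the second component only shortens the residuals, which gives the first bound.

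The projection has squared norm at most $\|y_i\|^2\le2$. Its second component shows that the squared coefficients sum to at most $2/\eta$. The other two bounds follow by Cauchy–Schwarz. ∎

**Lemma E.3** (Spanning). *Let $\tau\in\mathcal T$, and suppose (3) holds on $X$. Then for every $t\in\mathbb R^d$,*
$$\mathrm{dist}\big(e^{-\tau\|\cdot-t\|^2},V\big)\le\sqrt{2(T+\eta)}+2\Big(\sum_iq_i\|Zr_i\|^2\Big)^{1/2}+12\sqrt\eta.$$

*Proof.* Let $y\in L^2(q)$ be a unit vector orthogonal to $V$, and put $c=\sum_iq_i\overline{y_i}\,\mathbf 1_{s_i}$. Then $Zc=0$. By Cauchy–Schwarz in the feature space,
$$|\langle y,e^{-\tau\|\cdot-t\|^2}\rangle|\le\|c\|_\tau.$$
Write $c=c'+c''$, where $c'=\sum_iq_i\overline{y_i}\pi_i$ and $c''=\sum_iq_i\overline{y_i}r_i$. Cauchy–Schwarz in $L^2(q)$ gives
$$\|c''\|_\tau^2\le2(T+\eta),\qquad\|Zc''\|^2\le\sum_iq_i\|Zr_i\|^2,\qquad\|c'\|_1^2\le4R/\eta.$$
The measure $c'$ is supported on $X$, and $Zc'=-Zc''$. So (3) gives $\|c'\|_\tau\le2\|Zc''\|+12\sqrt\eta$. Add the bounds for $c'$ and $c''$, and take the supremum over $y$. ∎

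### E.3 The Decoder

**Lemma E.4** (Folding). *Let $x=\|s-t\|^2\le4\Delta^2$ and $\beta=20J\mu$. Then*
$$0\le\ell_aD_{a,t}(s)\le\beta,\qquad\ell_a\,|x-D_{a,t}(s)|\,e^{-\tau x}\le\eta\quad\text{for all }\tau\ge\ell_a.$$

*Proof.* The Taylor coefficients of $\arcsin$ lie in $[0,1]$. Hence $|\alpha(\sin y)|\le\arcsin|\sin y|\le\min\{|y|,\pi/2\}$. It follows that $0\le D_{a,t}(s)\le\min\{x,2\pi^2Jd/\ell_a\}$, which gives the first claim.

For $|y|\le1/2$, the omitted Taylor terms sum to at most $4^{-J}|y|/3$ in absolute value. If $x\le z_a^2/4$, this applies to every coordinate, so $x-D_{a,t}(s)\le\eta x$. The second claim then follows from $\ell_axe^{-\ell_ax}\le1$.

If $x>z_a^2/4$, then $\ell_ax>2J$, and $\ell_axe^{-\ell_ax}\le e^{-\ell_ax/2}\le\eta$. ∎

**Lemma E.5** (Second-order error). *Let $t$ be within $2\Delta$ of every source, and let $u(\tau)=e^{-\tau\|\cdot-t\|^2}$. Suppose $\mathrm{dist}(u(\tau),V)\le\rho$ for all $\tau\in\mathcal T$. Then the solution of (2) satisfies*
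$$\big|\,\|v(1/2)\|^2-G(t)\big|=O\big(J^{10}\mu^2(\rho^2+\eta)\big).$$

*Proof.* Put $Q=I-P$, $\sigma=4J^3(\rho+\eta)$ and $\kappa=4J\beta\sigma$.

*From nodes to intervals.* On $I_a$, the $J$-th derivative of $\tau\mapsto e^{-\tau x}$ has absolute value at most $x^Je^{-\ell_ax}\le J!/\ell_a^J$. Let $\hat u$ be the Taylor polynomial of $u$ of degree $J-1$ at the midpoint of $I_a$. Then on $I_a$,
$$\|u-\hat u\|\le\eta,\qquad\ell_a\|u'-\hat u'\|\le2J\eta.$$
At the nodes, $\|Q\hat u\|\le\rho+\eta$. Fact A.4 therefore yields
$$\|Qu(\tau)\|\le\sigma,\qquad\ell_a\|Qu'(\tau)\|\le\sigma\qquad(\tau\in I_a).\tag{5}$$
While working on $I_a$, write $D=D_{a,t}$. Lemma E.4 gives $\|D\|\le\beta/\ell_a$ and
$$\|u'(\tau')+Du(\tau')\|\le\eta/\ell_a\qquad\text{for every }\tau'\ge\ell_a.\tag{6}$$

*First-order bound.* The operator $PD$ is positive semidefinite on $V$, so the flow (2) is a contraction. In particular $\|v\|\le1$. The function $y=Pu-v$ takes values in $V$ and satisfies
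$$y'=-PDy-PDQu+P(u'+Du).$$
By (5) and (6), the last two terms have total norm at most $(\beta\sigma+\eta)/\ell_a$ on $I_a$. At the starting time $\tau_0=4^{-J}$, we have $\|y\|\le4\Delta^2\tau_0\le\eta$. Summing over the $2J-1$ intervals gives
$$\|u-v\|\le\sigma+\eta+(2J-1)(\beta\sigma+\eta)\le\kappa\qquad\text{on }[\tau_0,1/2].$$

*Duality.* Let $g(\tau)=\langle u(1-\tau),v(\tau)\rangle$. On $I_a$,
$$g'(\tau)=\langle Qu(1-\tau),\,QDv(\tau)\rangle-\langle u'(1-\tau)+Du(1-\tau),\,v(\tau)\rangle.$$
Since $1-\tau\in I_1$, (5) gives $\|Qu(1-\tau)\|\le\sigma$. Also,
$$\|QDv\|\le\|Qu'\|+\|u'+Du\|+\|D(u-v)\|\le\frac{\sigma+\eta+\beta\kappa}{\ell_a}\le\frac{2\beta\kappa}{\ell_a}.$$
Bounding the second term of $g'$ by (6) and integrating, we get
$$|g(1/2)-g(\tau_0)|\le2J(2\beta\kappa\sigma+\eta)=\kappa^2+2J\eta.$$
Moreover $g(\tau_0)=\langle u(1-\tau_0),1\rangle$ is within $\eta$ of $G(t)$.

Finally, $\|u(1/2)\|^2=G(t)$, so
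$$\|v(\tfrac12)\|^2-G(t)=\|u(\tfrac12)-v(\tfrac12)\|^2+2\big(\mathrm{Re}\,g(\tfrac12)-G(t)\big).$$
This has absolute value at most $3\kappa^2+(4J+2)\eta$, and $\kappa=O(J^5\mu(\rho+\eta))$. ∎

## F FGT on an Unknown Low-Dimensional Subspace

### F.1 Rank Lemma

The following estimate is standard; compare [AP21].

**Lemma F.1.** *Suppose the sources lie in a ball of radius $\Delta$, and the polynomials of degree less than $k$, restricted to the sources, span a space of dimension at most $R$. Then $\mathrm{tail}_R(S)\le e^{2\Delta^2}2^{-k}\|q\|_1$.*

*Proof.* Center the ball at the origin and expand
$$e^{-\|s-s'\|^2}=e^{-\|s\|^2-\|s'\|^2}\sum_{j\ge0}\frac{(2s\cdot s')^j}{j!}.$$
The terms with $j<k$ form a positive semidefinite matrix of rank at most $R$. The remainder is also positive semidefinite, so its weighted trace bounds the tail. Its diagonal entry at $s$ is $\Pr[\mathrm{Poisson}(2\|s\|^2)\ge k]\le e^{2\Delta^2}2^{-k}$. ∎

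For a $w$-dimensional affine subspace, one can take $R=k^w$. For a variety, one can take the value of its Hilbert function. These dimensions are subadditive under unions, and each outlier adds at most one.

**Corollary F.2.** *In the setting of Theorem B.1(a), a sketch of $d(\Delta^2+\log(d/\varepsilon))^{O(w)}$ numbers gives error $\varepsilon\|q\|_1$ whenever the surviving sources lie in some $w$-dimensional affine subspace, $1\le w\le d$.*

*Proof.* Use accuracy $\varepsilon/2$ and $R=k^w$, with $k=\lceil C(\Delta^2+\ln(2d/\varepsilon))\rceil$. The second term of (1) is at most $(dk)^{O(1)}e^{2\Delta^2}2^{-k}\|q\|_1\le\varepsilon\|q\|_1/2$. ∎

### F.2 Arbitrary Bandwidth

Both constructions below assign sources to buckets by a data-independent rule and keep one sketch per bucket. The nonempty buckets are held in a balanced search tree.

**Theorem F.3** (Local rank suffices). *Suppose at most $N$ sources are present at any time, anywhere in $\mathbb R^d$. Let $R\le N$ and $L=\ln(2dN/\varepsilon)$. There is a randomized structure with worst-case update time $dR^2L^{O(1)}$ and query time $(dR^2+R^3)L^{O(1)}$. For each fixed $S$ and $t$, with probability at least $1-\varepsilon$,*
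$$|\widetilde G(t)-G(t)|\le\varepsilon\|q\|_1+L^{O(1)}\,\mathrm{tail}_R(S_t),$$
*where $S_t$ consists of the sources within distance $CL^2$ of $t$.*

*In particular, a choice $R\le L^{O(w)}$ gives error $2\varepsilon\|q\|_1$ whenever $S_t$ lies in a $w$-dimensional affine subspace.*

*Proof.* Let $h=\lceil\log_2(100N)\rceil$, $x=\sqrt{2L\ln(200hN)}$ and $W=200hx=O(L^2)$. We use the random-projection hash of [DIIM04],
$$s\mapsto\big(\lfloor(g_j\cdot s+o_j)/W\rfloor\big)_{j\le h},$$
where $g_j\sim N(0,I_d)$ and $o_j$ is uniform in $[0,W]$. Each of the following events has probability at most $0.01$.

- Some source within $\sqrt L$ of $t$ has $|g_j\cdot(s-t)|>x$ for some $j$.
- Some $g_j\cdot t+o_j$ lies within $x$ of $W\mathbb Z$.
- Some source farther than $2W$ from $t$ shares the bucket of $t$. Indeed, each hash coordinate of such a source collides with probability at most $1/2$.

Outside these events, the bucket of $t$ contains every source within $\sqrt L$ of $t$ and none beyond $2W$. The omitted sources contribute at most $e^{-L}\|q\|_1\le\varepsilon\|q\|_1/2$.

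Apply Theorem B.1(a) to the bucket, with $\Delta=2W$ and accuracy $\varepsilon/2$, and use Lemma A.5(1). The claimed bound holds with probability at least $0.87$. The median of $O(L)$ independent copies raises this to $1-\varepsilon$.

The last assertion follows from Lemma F.1, with $k=O(L^4)$ and $R=\min\{N,k^w\}$. ∎

**Theorem F.4** (Deterministic version). *Let sources and targets lie in the ball of radius $\Delta$ about the origin. Let $1\le w<d$ and $L=\ln(2d\Delta/\varepsilon)$. There is a fixed structure with worst-case update and query time $d^{O(1)}(wL)^{O(w)}$ whose error is at most $\varepsilon\|q\|_1$ whenever the current sources span at most $w$ dimensions. The target need not lie in their span.*

*Proof.* Let $r=C(w+1)$. We first find $O(dw\log d)$ matrices $\Pi_j\in\mathbb R^{r\times d}$ such that, on every $(w+1)$-dimensional subspace, at least two thirds of them satisfy
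$$\|x\|/2\le\|\Pi_jx\|\le2\|x\|.\tag{7}$$
Choose independent entries $\pm1/\sqrt r$. For a fixed orthonormal frame $U\in\mathbb R^{d\times(w+1)}$, the singular values of $\Pi_jU$ lie in $[3/4,5/4]$ with probability at least $0.9$ [Ver18, Theorem 4.6.1]. The frames have a $1/(4\sqrt d)$-net in operator norm of size at most $(1+8\sqrt d)^{d(w+1)}$. Since $\|\Pi_j\|\le\sqrt d$, Hoeffding's inequality and a union bound over the net give the claim.

For each $j$, bucket the points $\Pi_js$ in $r+1$ shifted grids. The grids have side $6(r+1)\sqrt L$ and are shifted by the multiples $0,\dots,r$ of $6\sqrt L\,(1,\dots,1)$. Each bucket holds the sketch of Theorem B.1(b), with accuracy $\varepsilon/4$ and $R=k^w$, where $k=\lceil Cw^3L\rceil$.

Each coordinate of $\Pi_jt$ is at distance less than $3\sqrt L$ from a cell boundary in at most one grid. So in some grid this happens for no coordinate. The query evaluates the bucket of $t$ in such a grid, and returns the median over $j$.

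Suppose (7) holds on the span of the sources and $t$. Then this bucket contains all sources within $\sqrt L$ of $t$, and only sources within $O(w^{3/2}\sqrt L)$ of $t$. The omitted sources contribute at most $\varepsilon\|q\|_1/2$. By Lemma F.1, the second term of (1) is at most
$$d^2k^{O(1)}e^{O(w^3L)}2^{-k}\|q\|_1\le\varepsilon\|q\|_1/4.$$
So at least two thirds of the estimates have error at most $\varepsilon\|q\|_1$, and the median does too. ∎

## G Lower Bounds

Both bounds use standard arguments.

**Proposition G.1.** *Let $\varepsilon\le1/4$ and $\Delta\ge2\sqrt{\ln(1/\varepsilon)}$.*

1. *Suppose $\Phi,\Psi$ map the ball of radius $\Delta$ to $\mathbb C^M$, and $|\langle\Psi(t),\Phi(s)\rangle-e^{-\|s-t\|^2}|\le\varepsilon$ for all $s,t$. Then $M=\Omega(\min\{2^d,\varepsilon^{-2}\})$.*
2. *If $\varepsilon<1/(3R)$ and $R\le2^{d/2}$, then every deterministic summary satisfying (1) uses at least $dR/2$ bits.*

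*Proof.* By volume comparison, the ball contains $n=2^d$ points at pairwise distance at least $\sqrt{\ln(1/\varepsilon)}$.

For Part 1, let $A$ be the matrix of the values $\langle\Psi(t),\Phi(s)\rangle$ on these points. Its diagonal entries are within $\varepsilon$ of $1$, and its other entries have modulus at most $2\varepsilon$. Hence
$$M\ge\mathrm{rank}\,A\ge\frac{|\mathrm{tr}A|^2}{\|A\|_F^2}\ge\frac{n(1-\varepsilon)^2}{(1+\varepsilon)^2+4n\varepsilon^2}.$$

For Part 2, put unit charges on any $R$ of these points, so that $\mathrm{tail}_R=0$. The estimate exceeds $2/3$ at the chosen points and is below $2/3$ at the others. So the summary distinguishes $\binom nR\ge2^{dR/2}$ inputs. ∎
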